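# The Base 3 Is Optimal for Semidefinite Formulations of Tree-Like Weighted Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Niedermeier solved Tree-like Weighted Set Cover by dynamic programming with exponential term $3^k$, where $k$ bounds the subset size, and conjectured that this term is hard to improve. Algebraic algorithms have since improved it for integer weights. We prove, without complexity assumptions, that the base 3 is optimal for semidefinite programs whose constraints do not depend on the weights. This model includes linear formulations and pure dynamic programming. For every $\varepsilon>0$ there are instances with at most $2^{\varepsilon k}$ subsets on which every such program over matrices of order at most $(3-\varepsilon)^k$ misses the optimum by a factor $1+\delta(\varepsilon)$, for some integer weights bounded in terms of $\varepsilon$. Likewise, the base 4 is optimal for exact semidefinite formulations of Weighted Dominating Set with respect to treewidth. We also show that a polynomial-size reduction from Tree-like Weighted Set Cover to Multicut in Trees that is affine in the weights cannot preserve the parameter.

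*Keywords:* (Weighted) Set Cover, Multicut in Trees, tree decompositions, dynamic programming, semidefinite extension complexity.

## 1 Introduction

Dynamic programming on a tree has two costs: the size of its tables, and the work of combining two tables where the tree branches. Lower bounds usually explain only the first [13]. In this paper we show that the second is unavoidable for a large class of methods.

We study Tree-like Weighted Set Cover (TWSC), introduced by Guo and Niedermeier [9]. A base set of $n$ elements is to be covered at minimum weight by members of a collection of $m$ subsets, each of size at most $k$. The subsets are the nodes of a tree in which those containing any given element form a subtree. The algorithm of [9] has tables with $2^k$ rows. It takes $O(3^k\cdot mn)$ time, because it tries all ways of dividing each subset of a node between two children. The authors conjectured that $3^k$ is hard to improve significantly. They also reduced Multicut in Trees to TWSC and left the reverse reduction open.

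For running times, the base 3 is no longer a barrier. Fast subset convolution [3] gives the base 2 for small integer weights. Stoian [16] recently obtained a base below 3 for min-sum subset convolution of integer tables, using the min-plus product of Alman and Vassilevska Williams [2]. These methods rely on algebraic cancellation, and they leave open whether a better recurrence or a smaller convex program could do the same.

A *pure* dynamic program uses only minima and sums. It yields a linear program of proportional size [14], and hence a semidefinite one. Korhonen [11] and Kluk and Nederlof [10] proved lower bounds for pure dynamic programs in terms of width, including a tight $\Omega(2^k)$ bound for Independent Set on pathwidth $k$. Lee, Raghavendra, and Steurer [12] proved superpolynomial bounds for semidefinite programs, and exponential bounds have followed [20]. Faenza, Muñoz, and Pokutta [5] gave semidefinite bounds exponential in the treewidth. We know of no earlier semidefinite bound that determines the cost of combining tables.

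Our main result (Theorem 10) is that TWSC has no exact semidefinite formulations of size $c^k\cdot m^{O(1)}$ for any $c<3$. Size means the order of the matrix variable. The constraints may depend arbitrarily on the subsets, but the weights enter only the objective. The result persists for bounded integer weights and a sufficiently small constant relative error, although such instances can be solved in $2^k\cdot(mn)^{O(1)}$ time.

We give two applications. First, Multicut in Trees has linear formulations with base 2. Thus a reverse reduction of polynomial size that is affine in the weights must stretch the parameter by a factor of at least $\log_2 3$. Second, the base 4 of Alber and Niedermeier [1] for Dominating Set is optimal for exact semidefinite formulations, whereas algebraic algorithms reach the base 3 in the unweighted case [15].

## 2 Preliminaries and Basic Facts

We write $[q]=\{1,\dots,q\}$, and $A\preceq B$ if $B-A$ is positive semidefinite (psd). The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. Expectations are uniform unless stated otherwise.

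### 2.1 Formulations

Fix an instance without its weights. Let $\mathcal F\subseteq\{0,1\}^m$ consist of the incidence vectors of its feasible solutions, and let $\mathrm{opt}(w)=\min_{x\in\mathcal F}w\cdot x$.

**Definition 1 (Formulation)** *A* formulation of size $r$ *consists of an affine space $\mathcal L$ of symmetric $r\times r$ matrices and an affine map $g:\mathcal L\to\mathbb R^m$, such that each $x\in\mathcal F$ equals $g(Y_x)$ for some psd $Y_x\in\mathcal L$. Its value is*
$$\mathrm{val}(w)=\inf\{w\cdot g(Y): Y\in\mathcal L,\ Y\succeq0\}.$$
*It is* exact *if $\mathrm{val}(w)=\mathrm{opt}(w)$ for all positive $w$, and* linear *if all matrices in $\mathcal L$ are diagonal.*

Formally, a pure dynamic program is a circuit of binary minimum and sum gates whose inputs are the weights and $0$. The next two facts are known.

**Lemma 1 ([14])** *A pure dynamic program with $s$ gates that computes $\mathrm{opt}(w)$ for all positive $w$ yields an exact linear formulation of size $O(s+m)$.*

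**PROOF.** Send one unit of flow backwards from the output. A minimum gate divides its flow between its two inputs, and a sum gate passes all of it to both. Let $x_i$ be the flow reaching $w_i$ plus a nonnegative slack variable. The minimum of $w\cdot x$ is the value of the circuit. A polyhedron that is closed under increasing coordinates is determined by its minima for positive $w$. Hence the vectors $x$ form $\mathrm{conv}(\mathcal F)+\mathbb R^m_{\ge0}$. □

In particular, the recurrence of [9] gives TWSC exact linear formulations of size $O(3^k m)$.

**Lemma 2 ([18,6,8])** *Given a formulation of size $r$, there are psd matrices $B_x$, $x\in\mathcal F$, of order at most $r+1$ with the following property. Whenever $\mathrm{val}(w)\ge\theta$, some psd matrix $A$ satisfies $\mathrm{tr}(AB_x)=w\cdot x-\theta$ for all $x\in\mathcal F$.*

**PROOF.** Restrict to the smallest face of the psd cone containing all feasible matrices. The program becomes strictly feasible. By duality there is a psd $A'$ with $w\cdot g(Y)-\mathrm{val}(w)=\mathrm{tr}(A'Y)$ for all feasible $Y$. Take $B_x=Y_x\oplus1$ and $A=A'\oplus(\mathrm{val}(w)-\theta)$. □

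### 2.2 A Simple Hard Function

Let $\mathcal A$ be a finite set. A real function on $\mathcal A^\nu$ is *reduced* if it is a sum of functions that each ignore at least one of the $\nu$ variables. A function is *hard* if it is not a sum of squares of reduced functions. These sums of squares form a closed cone, since the Gram matrix of such a sum in an orthonormal basis has trace equal to the mean of the sum.

The next lemma is an explicit instance of the obstruction studied in [7,17].

**Lemma 3** *There is a nonnegative hard function $f=f_{12}+f_{13}+f_{23}$ on $[5]^3$, where $f_{ih}$ is an integer-valued function of variables $i$ and $h$.*

**PROOF.** View the values of the second and third variables as the sides $\{1,\dots,5\}$ and $\{1',\dots,5'\}$ of a bipartite graph. Consider the cycles
$$\Gamma_1=(1,1',4,4',2,2',5,5'),\qquad \Gamma_2=(1,1',3,2',2,3').$$
Both are induced cycles of their union. They share the edges $e_1=11'$ and $e_2=22'$. When the edges of a cycle are signed alternately, $e_1$ and $e_2$ get equal signs on $\Gamma_1$ and opposite signs on $\Gamma_2$. Regarding cycles as edge sets, let
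$$\Phi=(\{1\}\times\Gamma_1)\cup(\{2\}\times\Gamma_2)\cup(\{3\}\times(\Gamma_1\cup\Gamma_2)).$$

A function on the edges of an even cycle is a sum of values assigned to the endpoints iff its alternating sum is zero. Hence a function $u$ on $\Phi$ extends to a reduced function iff, for $i=1,2$, the alternating sum of $u(i,\cdot)-u(3,\cdot)$ along $\Gamma_i$ is zero.

Put $f(3,e_1)=f(3,e_2)=1$, $f(1,e_1)=2$, and $f=0$ on the rest of $\Phi$. This satisfies both conditions and extends with integer terms. Since the cycles are induced, every triple outside $\Phi$ contains a pair that occurs in no triple of $\Phi$. Adding a large integer penalty for each such pair makes $f$ nonnegative.

Suppose that $f$ is a sum of squares of reduced functions $u$. Each $u$ vanishes where $f$ does. The two conditions then give $u(3,e_1)=u(3,e_2)$ and $u(1,e_1)=2u(3,e_1)$. Thus $f(1,e_1)=4f(3,e_1)$, a contradiction. □

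### 2.3 From Hard Functions to Matrices

A *labeling* is a tuple $\tau=(\tau_1,\dots,\tau_\nu)$ of maps from a finite set $X$ to $\mathcal A$. For $v\in X^\nu$ we write $\tau(v)=(\tau_1(v_1),\dots,\tau_\nu(v_\nu))$. The following lemma adapts the argument of Lee, Raghavendra, and Steurer [12]. What matters for us is that the order of the matrices enters only through its logarithm.

**Lemma 4** *Fix $f:\mathcal A^\nu\to\mathbb R$. Suppose that, for a sequence of sets $X$ with $|X|\to\infty$, there are psd matrices $A_\tau$, $B_v$, $W$ of order $r$ such that*

1. *$\mathrm{tr}(A_\tau B_v)=f(\tau(v))$ for all labelings $\tau$ and all $v\in X^\nu$;*
2. *$\mathbb E_vB_v\preceq W$ and $\mathbb E_\tau\mathrm{tr}(A_\tau W)=O(1)$;*
3. *$B_v\preceq\eta|X|^\nu W$ for all $v$, where $\eta\log^\nu(2r)\to0$.*

*Then $f$ is not hard.*

**PROOF.** Suppose that $f$ is hard. By separation there is $D:\mathcal A^\nu\to[-1,1]$ with $\mathbb E[Df]<0$ and $\mathbb E[Du^2]\ge0$ for all reduced $u$. After restricting to the range of $W$ and changing basis, we may assume $W=I$. Choose integers $\ell$ with $\ell/\log(2r)\to\infty$ and $\eta\ell^\nu\to0$. For random $\tau$ define
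$$H=\mathbb E_v\,D(\tau(v))B_v,\qquad T=I-H\succeq0,\qquad R=T^\ell .$$

Take an orthonormal basis of the functions on $\mathcal A$ that contains the constant $1$. Expand $R$ in the corresponding product basis for the independent variables $\tau_i(x)$, $x\in X$. Every basis function that occurs involves at most $\ell$ variables of each $\tau_i$. Say that it *contains* $v$ if it involves all of $\tau_1(v_1),\dots,\tau_\nu(v_\nu)$. It thus contains at most $\ell^\nu$ points.

Write $R=R'_v+R''_v$, where $R''_v$ collects the terms containing $v$, and let $s=\mathbb E_\tau\|R\|_F^2$. Orthogonality and conditions 2 and 3 give
$$\mathbb E_{v,\tau}\|B_v^{1/2}R''_v\|_F^2\le\eta\ell^\nu s,\qquad
\mathbb E_{v,\tau}\|B_v^{1/2}R'_v\|_F^2\le\mathbb E_{v,\tau}\|B_v^{1/2}R\|_F^2\le s .$$
When all other variables are fixed, the entries of $B_v^{1/2}R'_v$ are reduced functions of $\tau(v)$. Therefore $\mathbb E_\tau D(\tau(v))\|B_v^{1/2}R'_v\|_F^2\ge0$. By the Cauchy–Schwarz inequality,
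$$\mathbb E_\tau\mathrm{tr}(RHR)=\mathbb E_{v,\tau}D(\tau(v))\|B_v^{1/2}R\|_F^2\ge-2\sqrt{\eta\ell^\nu}\,s .$$
This says that $\mathbb E\,\mathrm{tr}\,T^{2\ell+1}\le(1+o(1))\,\mathbb E\,\mathrm{tr}\,T^{2\ell}$. Hölder's inequality yields
$$(\mathbb E\,\mathrm{tr}\,T^{2\ell+1})^{1/(2\ell+1)}\le(1+o(1))\,r^{1/(2\ell+1)}=1+o(1).$$

By Markov's inequality, with probability at least $1/2$ we have both $H\succeq-o(1)I$ and $\mathrm{tr}A_\tau=O(1)$, and hence $\mathrm{tr}(A_\tau H)\ge-o(1)$. However, $\mathrm{tr}(A_\tau H)=\mathbb E_v(Df)(\tau(v))$. By the law of large numbers, this tends in probability to $\mathbb E[Df]<0$. □

## 3 Lower Bound for Tree-Like Weighted Set Cover

The proof has four steps. We first construct a hard function of many variables whose terms each involve few of them. We then show that a small matrix factorization, once its points are hashed, cannot concentrate on a single hash value. Lemma 4 turns these two facts into a lower bound for combining three tables. Finally, we realize the tables by a subset collection.

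### 3.1 A Hard Function of Bounded Degree

**Lemma 5** *For every $t$ there are a finite set $\mathcal A$ and a nonnegative function*
$$F=F_{12}(a^1,a^2)+F_{13}(a^1,a^3)+F_{23}(a^2,a^3),\qquad a^1,a^2,a^3\in\mathcal A^t,$$
*such that $F+1$ is hard as a function of $3t$ variables, and each $F_{ih}$ is a sum of integer-valued functions of at most $52$ variables.*

**PROOF.** Fix $t$ and let $q\to\infty$. Put $X=[q]^{12}$ and $\mathcal A=\{0,1\}^{12\times q}$. For $a\in\mathcal A^t$, let $Y=Y(a)$ be the all-ones matrix minus $a_1+\dots+a_t$. We say that $a$ *encodes* $v\in X$ if, for every $l$, row $l$ of $Y$ is the unit vector with index $v_l$. The nonnegative integer
$$p(a)=\sum_{l=1}^{12}\Big(\sum_iY_{li}(Y_{li}-1)+\Big(\sum_iY_{li}-1\Big)^2\Big)$$
is zero iff $a$ encodes some $v$.

**Construction.** For $\tau:X\to[5]$ and $c\in[5]$ define
$$T_{\tau,c}(a)=\frac15+\sum_{v\in X}\Big(\mathbf 1[\tau(v)=c]-\frac15\Big)\prod_{l=1}^{12}Y_{l,v_l},$$
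$$U_\tau(a)=1+p(a)\Big(q^6+q^{-6}\sum_cT_{\tau,c}(a)^2\Big).$$
If $a$ encodes $v$, then $T_{\tau,c}(a)=\mathbf 1[\tau(v)=c]$ and $U_\tau(a)=1$. Otherwise $U_\tau(a)\ge2$. In both cases $|T_{\tau,c}(a)|\le U_\tau(a)$.

Take $f$ from Lemma 3. Let $\beta_{ih}=\sum_{c,c'}|f_{ih}(c,c')|$ and $\beta=\beta_{12}+\beta_{13}+\beta_{23}$. For a labeling $\tau=(\tau_1,\tau_2,\tau_3)$ put $U_{ih}=U_{\tau_i}(a^i)U_{\tau_h}(a^h)$ and
$$F^\tau_{ih}=\sum_{c,c'}f_{ih}(c,c')\,T_{\tau_i,c}(a^i)\,T_{\tau_h,c'}(a^h)+3\beta(U_{ih}-1).$$
This is a rational polynomial of degree at most $2(2+24)=52$ in the matrix entries. Let $F^\tau=F^\tau_{12}+F^\tau_{13}+F^\tau_{23}$.

If $a^1,a^2,a^3$ encode the components of $v\in X^3$, then $F^\tau=f(\tau(v))\ge0$. Otherwise some pair has $U_{ih}\ge2$. Each such pair contributes at least $\beta$, and each other pair at least $-\beta_{ih}$. Hence, everywhere,
$$0\le F^\tau\le4\beta(U_{12}+U_{13}+U_{23}).\tag{1}$$

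**Hardness.** Suppose that, for all $q$, no $F^\tau$ is hard. For $\mathbf a=(a^1,a^2,a^3)$, let $\psi(\mathbf a)$ list the values of a basis of the reduced functions, and let $C(\mathbf a)=\psi(\mathbf a)\psi(\mathbf a)^T$. Then $F^\tau(\mathbf a)=\mathrm{tr}(A_\tau C(\mathbf a))$ for psd matrices $A_\tau$ of order $r=2^{O(q)}$.

For a set $S$ of variables, let $\mathbf a^S$ result from replacing these variables by zero matrices. Every reduced $u$ satisfies $\sum_S(-1)^{|S|}u(\mathbf a^S)=0$. By Cauchy–Schwarz,
$$C(\mathbf a)\preceq2^{3t}\sum_{S\ne\emptyset}C(\mathbf a^S).\tag{2}$$

Define a distribution $\mu_*$ on $\mathcal A^t$ as follows. For each position $(l,i)$ independently, put a $1$ into exactly one of $a_1,\dots,a_t$, chosen uniformly. For $v\in X$, define $\mu_v$ in the same way, except that the twelve positions $(l,v_l)$ are zero in all matrices. A sample from $\mu_v$ encodes $v$.

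For $S\subseteq[t]$, a superscript $S$ denotes the distribution after the variables in $S$ are set to zero. If $S\ne\emptyset$, we obtain $\mu_v^S$ from $\mu_*^S$ by conditioning on the twelve positions having been assigned to variables in $S$. Hence
$$\mu_v^S\le t^{12}\mu_*^S.\tag{3}$$
Under $\mu_*^S$ all entries of $Y$ are $0$ or $1$. Thus $p=O(q^2)$ and $\mathbb E_\tau T_{\tau,c}^2\le1+q^{12}$, which gives $\mathbb E_\tau U_\tau=O(q^8)$.

For $v\in X^3$, let $B_v$ be the mean of $C$ under $\mu_{v_1}\times\mu_{v_2}\times\mu_{v_3}$. Then $\mathrm{tr}(A_\tau B_v)=f(\tau(v))$.

Split a nonempty set $S$ of variables into its parts $S_1,S_2,S_3\subseteq[t]$, and let $g(S)$ count the nonempty parts. Let $C_S$ be the mean of $C$ under the product distribution whose $i$th factor is $\mu_*^{S_i}$ if $S_i\neq\emptyset$, and the average of all $\mu_v$ otherwise. Put
$$W=\mathbb E_vB_v+\sum_{S\ne\emptyset}q^{-8g(S)}C_S .$$
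By (1) and the independence of $\tau_1,\tau_2,\tau_3$, we have $\mathbb E_\tau\mathrm{tr}(A_\tau C_S)=O(q^{8g(S)})$. Thus $\mathbb E_\tau\mathrm{tr}(A_\tau W)=O(1)$. By (2) and (3),
$$B_v\preceq O(1)\sum_{S\ne\emptyset}|X|^{3-g(S)}C_S\preceq O(q^{-4})\,|X|^3\,W .$$
Since $\log^3(2r)=O(q^3)$, Lemma 4 contradicts Lemma 3.

So some $F^\tau$ is hard. By closedness, it stays hard when any sufficiently small positive constant is added. A sufficiently large multiple of $F^\tau$ that clears all denominators is the required $F$. □

### 3.2 Hashing a Small Factorization

In this and the next subsection, $t$ is fixed and $b\to\infty$. Let $\mathcal B\subseteq\mathbb F_2^b\times\mathbb F_2^b$. A *point* is an element $z=((x_1,y_1),\dots,(x_t,y_t))$ of $\mathcal B^t$. Its $j$th *block* has three *directions*, namely the maps sending $z$ to $x_j$, $y_j$, and $x_j+y_j$. Any two of them determine the third.

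A *type* is a set of directions containing none, one, or all three directions of each block. There are $5^t$ types, and they are closed under intersection. The *full* type $\top$ contains all directions. A *cell* of a type is a set of all points with prescribed values in its directions. The nonempty cells of $\top$ are single points.

Let $r\le4^{bt}$ and $\mathcal H=\bigoplus_z\mathbb R^r$. For a set $E$ of points, $P_E$ denotes the projection onto the summands indexed by $E$. We consider a linear map $V:\mathbb R^r\to\mathcal H$ with
$$\|V\|\le1,\qquad\|P_{\{z\}}V\|\le\lambda_0=2^{-\Omega(b)}\quad\text{for all }z.\tag{4}$$
An operator $K$ on $\mathcal H$ is *$\lambda$-pure of type $\sigma$* if

- $\|K\|\le1$;
- $K$ commutes with $P_E$ for every cell $E$ of $\sigma$;
- $\|P_EK\|\le\lambda$ for every cell $E$ of a single direction outside $\sigma$.

**Lemma 6** *For some $\lambda=2^{-\Omega(b)}$ there are $O(1)$ many $\lambda$-pure operators $K_i$, none of type $\top$, such that $\|V-\sum_iK_iV\|\le\lambda$.*

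**PROOF.** List the types as $\sigma_0=\top,\sigma_1,\dots,\sigma_s=\emptyset$, each before its proper subsets. Put $V_0=V$ and $\lambda_i=2\sqrt{\lambda_{i-1}}$. We construct maps $V_i$ of norm at most $1$ such that $\|P_EV_i\|\le\lambda_i$ for all cells $E$ of $\sigma_0,\dots,\sigma_i$.

Let $\theta=\sqrt{\lambda_{i-1}}$, which is below $1$ for large $b$. For a cell $E$ of $\sigma_i$, let $\Pi_E$ be the spectral projection of $P_EV_{i-1}V_{i-1}^TP_E$ for the eigenvalues above $\theta^2$. Put
$$\Pi_i=\sum_E\Pi_E,\qquad V_i=(I-\Pi_i)V_{i-1}.$$
Then $\|P_EV_i\|\le\theta$ for the cells of $\sigma_i$. Since $\Pi_E\preceq\theta^{-2}P_EV_{i-1}V_{i-1}^TP_E$, every set $E'$ of points satisfies
$$\|P_{E'}\Pi_i\|\le\theta^{-1}\max_E\|P_{E'\cap E}V_{i-1}\|.\tag{5}$$

If $E'$ is a cell of an earlier type, the right side of (5) is at most $\theta$. So $\|P_{E'}V_i\|\le\lambda_{i-1}+\theta\le\lambda_i$, as required. If $E'$ is a cell of a direction outside $\sigma_i$, then $E'\cap E$ is a cell of a type properly containing $\sigma_i$, and the right side is again at most $\theta$. Hence $\Pi_i$ is $\lambda$-pure of type $\sigma_i$ for $\lambda=\lambda_s=2^{-\Omega(b)}$.

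The empty type has a single cell, so $V_s=(I-\Pi_s)\cdots(I-\Pi_1)V$ has norm at most $\lambda$. Expanding this product writes $V-V_s$ as a sum of terms $KV$, where $K$ is, up to sign, a nonempty product of the $\Pi_i$. Such a product is $\lambda$-pure, and its type is the intersection of the types of its factors. Indeed, let $E$ be a cell of a direction outside this intersection. Move $P_E$ to the right until it meets the first factor whose type lacks that direction, and apply the bound for this factor. □

Let $\rho=\lceil\sqrt b\,\rceil$, and choose independent uniform matrices $\pi_1,\dots,\pi_t\in\mathbb F_2^{3\rho\times b}$. The *hash value* of a point is $h(z)=(\pi_jx_j,\pi_jy_j)_{j\le t}$. It lies in $\Omega=(\mathbb F_2^{3\rho}\times\mathbb F_2^{3\rho})^t$, a set of size $2^{o(b)}$. Directions apply to hash values too, and $\varphi(h(z))=\pi_j\varphi(z)$ for each direction $\varphi$ of block $j$. For $\omega\in\Omega$ and a set $\kappa$ of directions, put
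$$E(\kappa,\omega)=\{z:\varphi(h(z))=\varphi(\omega)\text{ for all }\varphi\in\kappa\}.$$

A *complement* $\kappa$ of a type $\sigma$ is chosen blockwise. It contains nothing where $\sigma$ has three directions, one further direction where $\sigma$ has one, and $x_j,y_j$ where $\sigma$ has none. Thus $h^{-1}(\omega)=E(\sigma,\omega)\cap E(\kappa,\omega)$.

The next proof records the hash function in the Fourier basis, an idea taken from Zhandry [19].

**Lemma 7** *Let $K$ be $\lambda$-pure of type $\sigma$ and independent of $\pi$, where $\lambda=2^{-\Omega(b)}$. Let $\kappa$ be a complement of $\sigma$. With probability $1-o(1)$, all $\omega$ satisfy $\|P_{E(\kappa,\omega)}K\|^2=O(2^{-3\rho|\kappa|})$.*

**PROOF.** Let $\kappa_j$ be the part of $\kappa$ in block $j$. For $\xi\in(\mathbb F_2^{3\rho})^\kappa$, let $\chi_\xi$ multiply the summand of $z$ by
$$(-1)^{\sum_j\sum_{\varphi\in\kappa_j}\xi_\varphi^T\pi_j\varphi(z)}.$$
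Fix $\omega$ and put $Z=2^{3\rho|\kappa|}K^TP_{E(\kappa,\omega)}K\succeq0$. Then $Z=\sum_\xi\pm K^T\chi_\xi K$, with signs independent of $\pi$. Hence $\mathbb E\,\mathrm{tr}Z^\ell$ is a signed sum, over words $\xi^1,\dots,\xi^\ell$, of the terms
$$\mathbb E_\pi\,\mathrm{tr}\big[(K^T\chi_{\xi^\ell}K)\cdots(K^T\chi_{\xi^1}K)\big].\tag{6}$$

Fix a word. Let $L_{i,j}$ be the span of the vectors $\xi^{i'}_\varphi$ with $i'>i$ and $\varphi\in\kappa_j$, and let $s=\sum_j\dim L_{0,j}$. Call step $i$ *critical* if $L_{i-1,j}\ne L_{i,j}$ for some $j$. There are at least $s/(2t)$ critical steps. We claim that (6) has absolute value at most $\lambda^{s/(2t)}\dim\mathcal H$.

Let the factors act on $\mathcal H$-valued functions of $\pi$. Their Fourier components are indexed by tuples $Y=(Y_1,\dots,Y_t)$ of matrices in $\mathbb F_2^{3\rho\times b}$. The operator $K$ preserves $Y$. On the summand of $z$, the isometry $\chi_\xi$ adds $\sum_{\varphi\in\kappa_j}\xi_\varphi\varphi(z)^T$ to $Y_j$. The term (6) is a sum of $\dim\mathcal H$ matrix entries of the product, each starting and ending at $Y=0$. A component can return to $0$ after step $i$ only if, for every $j$, the columns of $Y_j$ lie in $L_{i,j}$. We may therefore project onto these components after each step.

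At a critical step, choose $j$ and a vector $a$ that is orthogonal to $L_{i,j}$ but not to all $\xi^i_\varphi$, $\varphi\in\kappa_j$. If $Y$ is the index before the step, the summand of $z$ survives the projection only if
$$\sum_{\varphi\in\kappa_j}(a^T\xi^i_\varphi)\,\varphi(z)=Y_j^Ta .$$
The left side is a direction outside $\sigma$. So for each $Y$ the surviving points lie in one cell of that direction. Components with different $Y$ are orthogonal, and hence the projected step has norm at most $\lambda$. All other steps have norm at most $1$. This proves the claim.

At most $(t\,2^{3\rho+2\ell})^s$ words have a given $s$: choose the dimensions of the $L_{0,j}$, their bases, and then the letters. For $\ell=\lfloor\log_2(1/\lambda)/(8t)\rfloor=\Omega(b)$ and large $b$, we obtain
$$\mathbb E\,\mathrm{tr}Z^\ell\le\dim\mathcal H\cdot\sum_{s\ge0}\big(t\,2^{3\rho+2\ell}\lambda^{1/(2t)}\big)^s\le2\dim\mathcal H=2^{O(b)}.$$
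By Markov's inequality, $\|Z\|$ exceeds a suitable constant with probability at most $2^{-b}$. A union bound over $\omega$ completes the proof. □

Define $G(\omega)=|\Omega|\,V^TP_{h^{-1}(\omega)}V$. Let $G_\sigma(\omega)$ be the average of $G(\omega')$ over all $\omega'$ that agree with $\omega$ in the directions of $\sigma$.

**Corollary 8** *If (4) holds, then with probability $1-o(1)$ all $\omega$ satisfy*
$$G(\omega)\preceq O(1)\Big(I+\sum_{\sigma\ne\top}G_\sigma(\omega)\Big).$$

**PROOF.** Let $K$ be an operator from Lemma 6, with type $\sigma$ and complement $\kappa$. The set $E(\sigma,\omega)$ is a union of cells of $\sigma$, so its projection commutes with $K$. For $u\in\mathbb R^r$, Lemma 7 gives
$$|\Omega|\,\|P_{h^{-1}(\omega)}KVu\|^2=|\Omega|\,\|P_{E(\kappa,\omega)}K\,P_{E(\sigma,\omega)}Vu\|^2\le O(1)\,u^TG_\sigma(\omega)u .$$
Here we used that $G_\sigma(\omega)$ averages over $2^{3\rho|\kappa|}$ hash values. The remainder in Lemma 6 contributes at most $|\Omega|\lambda^2\|u\|^2\le\|u\|^2$. Apply Cauchy–Schwarz to these $O(1)$ terms. □

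### 3.3 Combining Three Tables

Put $d=52$ and let $t\ge d$. A *join function with bound $\Lambda$* is a nonnegative function on $\mathcal B^t$ of the form
$$\sum_{J\subseteq[t],\,|J|=d}\Big(g_{1,J}\big((x_j)_{j\in J}\big)+g_{2,J}\big((y_j)_{j\in J}\big)+g_{3,J}\big((x_j+y_j)_{j\in J}\big)\Big),\tag{7}$$
where all $g_{i,J}$ take integer values in $[-\Lambda,\Lambda]$. We call $\mathcal B$ *$\gamma$-spread* if none of $x$, $y$, $x+y$ takes any one value on more than $2^{-\gamma b}|\mathcal B|$ pairs.

**Theorem 9** *For every $t\ge d$ there is an integer $\Lambda\ge1$ such that the following holds for all $\varepsilon,\gamma>0$ and all sufficiently large $b$. Let $\mathcal B$ be nonempty and $\gamma$-spread, and let $B_z$, $z\in\mathcal B^t$, be psd matrices of order $r$. Suppose that for every join function $Q$ with bound $\Lambda$, some psd $A$ satisfies $\mathrm{tr}(AB_z)=Q(z)+1$ for all $z$. Then $r>|\mathcal B|^{(1-\varepsilon)t}$.*

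**PROOF.** Let $N=|\mathcal B|^t\ge2^{\gamma bt}$, and suppose that $r\le N^{1-\varepsilon}$ for arbitrarily large $b$. After restricting to the range of $\sum_zB_z$ and changing basis, we have $\sum_zB_z=I$. Call $z$ *heavy* if $\mathrm{tr}B_z>N^{-\varepsilon/2}$. There are at most $N^{1-\varepsilon/2}$ heavy points. Let $Vu$ have component $0$ at heavy points and $B_z^{1/2}u$ at the others. Then (4) holds.

**The hash function.** Consider a nontrivial character of the hash value of one block. Its mean over $\mathcal B$ has expected square at most $2^{-\gamma b}$, because two pairs of $\mathcal B$ contribute only if they agree in a direction determined by the character. So with probability $1-o(1)$ all these means are at most $2^{-\gamma b/4}$ in absolute value. By Fourier inversion, each $\omega$ then has $c(\omega)N/|\Omega|$ preimages that are not heavy, where $c(\omega)=1+o(1)$ uniformly. Fix $\pi$ for which this and Corollary 8 both hold.

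**The join functions.** We use the standard embedding of a matrix product into a convolution (see [4]). Let $X=\mathbb F_2^\rho$. For $v=(v_j^1,v_j^2,v_j^3)_{j\le t}\in X^{3t}$, let $\omega(v)$ be the hash value whose three directions in block $j$ are
$$(v_j^1,\,0,\,v_j^3),\qquad(0,\,v_j^2,\,v_j^3),\qquad(v_j^1,\,v_j^2,\,0).\tag{8}$$

Take $F$ from Lemma 5, and let $\tau$ be a labeling for its $3t$ variables. Define $Q_\tau(z)$ as the sum of the following terms:

- $F_{13}$, evaluated on the labels of the first and third parts of the vectors $\pi_jx_j$;
- $F_{23}$, evaluated on the labels of the second and third parts of the $\pi_jy_j$;
- $F_{12}$, evaluated on the labels of the first and second parts of the $\pi_j(x_j+y_j)$;
- a penalty of $\sum_{i<h}\max|F_{ih}|$ for each nonzero part that (8) prescribes to be zero.

If no penalty applies, then $h(z)=\omega(v)$ for some $v$, and $Q_\tau(z)=F(\tau(v))\ge0$. Otherwise the penalty makes $Q_\tau(z)$ nonnegative. So $Q_\tau$ is a join function with a bound $\Lambda$ depending only on $t$. Its value depends only on $h(z)$.

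**The contradiction.** Let $A_\tau$ be the matrix for $Q_\tau$, divided by $N$. Then $\mathrm{tr}A_\tau=O(1)$, and $\mathrm{tr}(A_\tau G(\omega))=O(1)$ for all $\omega$. Put
$$B'_v=\frac{G(\omega(v))}{c(\omega(v))},\qquad W=I+\mathbb E_vB'_v+\sum_{\sigma\ne\top}\mathbb E_vG_\sigma(\omega(v)).$$
We have $\mathrm{tr}(A_\tau B'_v)=F(\tau(v))+1$ and $\mathrm{tr}(A_\tau W)=O(1)$.

If $\sigma\ne\top$, then $\sigma$ has at most one direction in some block. By (8), the matrix $G_\sigma(\omega(v))$ ignores one of the $3t$ components of $v$. It is therefore at most $|X|^{3t-1}$ times its average over $v$. Corollary 8 gives $B'_v\preceq O(2^{-\rho})|X|^{3t}W$. Since $\rho\ge\sqrt b$ and $\log(2r)=O(b)$, Lemma 4 shows that $F+1$ is not hard. This contradicts Lemma 5. □

### 3.4 The Subset Collection

We can now prove the main result.

**Theorem 10** *For every $\varepsilon\in(0,1)$ there are $\delta>0$, an integer $\Lambda^*$, and, for infinitely many $k$, a tree-like collection of $m\le2^{\varepsilon k}$ subsets of size at most $k$ with the following property. Every formulation of size at most $(3-\varepsilon)^k$ has $\mathrm{opt}(w)>(1+\delta)\,\mathrm{val}(w)$ for some $w\in\{1,\dots,\Lambda^*\}^m$.*

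**PROOF.** Fix a large $t$, and let $b$ be a large multiple of $3$. Let $\mathcal B$ consist of the ordered partitions of $[b]$ into three equal parts, where $x$ and $y$ are the incidence vectors of the first two parts. Then $x+y$ describes the complement of the third part. The set $\mathcal B$ is $\frac13$-spread and has at least $3^b/(b+1)^2$ elements.

**Elements.** A *register* is a copy of $[b]$. There are $t$ central registers $Z_1,\dots,Z_t$ and three *legs*. Each leg is a sequence of *gadgets*, one for each $J\subseteq[t]$ of size $d$. Thus there are $s=3\binom td$ gadgets. Each has one private element.

For each leg and each $j$, consider the gadgets with $j\in J$ in their order. The first has $Z_j$ as its incoming register for $j$. Between consecutive ones we place a new register, which is outgoing for the earlier gadget and incoming for the later one. The last has no outgoing register for $j$.

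**Subsets.** An *option* of a gadget chooses a set $A_j\subseteq[b]$ of size $b/3$ for each $j\in J$. It consists of the private element and, for each $j\in J$, the set $A_j$ in the incoming register and the set $[b]\setminus A_j$ in the outgoing register, if there is one.

The *bag* of a gadget consists of its private element, its outgoing registers, and, for every $j\in[t]$, the latest register for $j$ placed before the gadget on its leg (initially $Z_j$). The central bag is $Z_1\cup\dots\cup Z_t$.

The collection consists of all options and bags. Arrange the bags as three paths leaving the central bag, and attach every option to the bag of its gadget. The subsets containing any element form a subtree. All subsets have size at most $k=b(t+d)+1$. Their number is $O(2^{bd})$, which is at most $2^{\varepsilon k}$ for $t>d/\varepsilon$ and large $b$.

Call a cover *canonical* if it uses no bag and exactly one option per gadget. A noncentral register is then covered by a set of size $2b/3$ and one of size $b/3$, so both gadgets choose the same $A_j$. A central register is covered by three sets of size $b/3$, which must partition it. Hence the canonical covers correspond one-to-one to the points $z\in\mathcal B^t$.

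**Weights.** Take $\Lambda$ from Theorem 9. Put $\Lambda_1=(s+1)\Lambda$, $\Lambda^*=s\Lambda_1$, and $\delta=1/\Lambda^*$. Given a join function $Q$ as in (7), an option of gadget $J$ on leg $i$ gets weight $\Lambda_1$ plus the corresponding value of $g_{i,J}$. Every bag gets weight $\Lambda^*$.

The canonical cover of $z$ weighs $\Lambda^*+Q(z)$. Because of the private elements, any other cover uses a bag or at least $s+1$ options. In the latter case it weighs at least $(s+1)(\Lambda_1-\Lambda)=\Lambda^*$. Thus $\mathrm{opt}(w)\ge\Lambda^*$.

Suppose that a formulation of size $r$ has $\mathrm{opt}(w)\le(1+\delta)\mathrm{val}(w)$ for all these weights. Then $\mathrm{val}(w)\ge\Lambda^*-1$. Lemma 2 with $\theta=\Lambda^*-1$ supplies the matrices required by Theorem 9. Therefore, for any fixed $\varepsilon'>0$ and large $b$,
$$r+1>\big(3^b/(b+1)^2\big)^{(1-\varepsilon')t}.$$
If $t$ is large and $\varepsilon'$ is small in terms of $\varepsilon$, this gives $r>(3-\varepsilon)^k$. □

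Since $m\le2^{\varepsilon k}$, a polynomial factor in $m$ cannot compensate for a smaller base. Together with Lemma 1 and the algorithm of [9], this gives the following.

**Corollary 11** *The least $c$ for which TWSC has exact formulations of size $c^k\cdot m^{O(1)}$ is $3$. The same holds for exact linear formulations and for pure dynamic programs.*

## 4 Applications to Multicut in Trees and Dominating Set

### 4.1 Multicut in Trees

Multicut in Trees asks for a minimum weight set of edges that meets each of a given set of paths in an $n$-node tree. As in [9], let $k$ bound the number of paths that contain any one edge, and the number that have any one node as an inner node. The reduction to TWSC in [9] gives the base 3. A direct recurrence does better, because a path uses at most two edges at a node.

**Proposition 12** *Multicut in Trees has pure dynamic programs, and hence exact linear formulations, of size $O(2^k n)$.*

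**PROOF.** Root the tree. Let $v$ have parent edge $e$, and let $X$ be a set of paths containing $e$. At the root, $X$ is empty. Let $D_v(X)$ be the least weight of edges below $v$ that cut the paths in $X$ and all paths within the subtree of $v$. If $e$ may also be used, the least weight is
$$D_e(X)=\min\{w(e)+D_v(\emptyset),\ D_v(X)\}.$$

To compute $D_v$, assign each path with inner node $v$ to one of its two edges at $v$. There are at most $2^k$ assignments. Assign each path that ends at $v$ through a child edge to that edge. If the child edge $e'$ receives the set $X_{e'}$, then $\sum_{e'}D_{e'}(X_{e'})$ is a candidate for $D_v(X)$, where $X$ consists of the paths containing $e$ that were assigned to child edges.

Every finite candidate is the weight of a feasible edge set. Conversely, an optimal edge set yields an assignment: send each path it must cut to a branch in which it is cut, and the remaining paths to $e$. So $D_v(X)$ is the least candidate. Entries without a finite candidate are infinite regardless of the weights and can be dropped. Node $v$ needs $O(2^k\deg v)$ gates. □

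Call a reduction *affine* if it satisfies three conditions. The target instance, apart from its weights, depends only on the source instance without its weights. The target weights are $Mw+w_0\ge0$. The target optimum is $\mathrm{opt}(w)+a\cdot w+a_0$ for all positive $w$. Here $M,w_0,a,a_0$ are independent of $w$. The reduction in [9] is of this kind.

**Corollary 13** *For $c<\log_23$, there is no affine reduction of polynomial size from TWSC with parameter $k$ to Multicut in Trees with parameter at most $ck+O(\log m)$.*

**PROOF.** Scaling $w$ to infinity shows that the target optimum for the weights $Mw$ is $\mathrm{opt}(w)+a\cdot w$. Compose the formulation of Proposition 12 with $y\mapsto M^Ty-a$, and add $m$ nonnegative slack variables. As in Lemma 1, this is an exact formulation of TWSC. It has size $2^{ck}(km)^{O(1)}$, contradicting Theorem 10. □

### 4.2 Dominating Set

The recurrence of [1] becomes a pure dynamic program when each vertex weight is charged at the node where the vertex is forgotten. Thus Weighted Dominating Set has exact formulations of size $4^k n^{O(1)}$ on $n$-vertex graphs of treewidth $k$.

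**Theorem 14** *For every $\varepsilon\in(0,1)$ and infinitely many $k$, there is a graph of treewidth at most $k$ with at most $2^{\varepsilon k}$ vertices for which every exact formulation of Weighted Dominating Set has size greater than $(4-\varepsilon)^k$.*

**PROOF.** Let $b$ be a multiple of $4$, and let $\mathcal B$ consist of the partitions $(A^1,A^2,A^3,D)$ of $[b]$ into equal parts. Encode a position in these four parts by $(e_1,0)$, $(0,e_1)$, $(0,0)$, and $(e_2,e_3)$, respectively, where $e_1,e_2,e_3$ is the standard basis of $\mathbb F_2^3$. Then $x$, $y$, and $x+y$ describe exactly $(A^1,D)$, $(A^2,D)$, and $(A^3,D)$. With block length $3b$, the set $\mathcal B$ is $\frac16$-spread. It has at least $4^b/(b+1)^3$ elements.

Use the registers and gadgets of Theorem 10, with register elements as vertices. An option now chooses disjoint sets $A_j,D_j$ of size $b/4$ for each $j\in J$. It is a vertex adjacent to $A_j$ in the incoming register and to $[b]\setminus(A_j\cup D_j)$ in the outgoing one. We add the following vertices:

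- for each gadget, a *guard* adjacent to its options;
- for each gadget and each vertex $v$ of one of its registers, a *checker* adjacent to $v$ and to those options of the gadget whose corresponding set $D_j$ omits $v$;
- an *apex* adjacent to all options, and a pendant neighbor of the apex.

Add the guard, the checkers, and the apex to the registers in each former bag, and place each option in a separate leaf copy of that bag. This yields treewidth at most $k=b(t+3d)+3$. There are $2^{O(bd)}$ vertices.

Given a join function $Q$, use the following weights: $1$ for the apex, $L_1$ for register vertices, $L_2+g_{i,J}$ for options, and $L_3$ for all other vertices. Choose $\Lambda\ll L_1\ll L_2\ll L_3$, each large compared with its predecessor times the number of vertices. Every $z\in\mathcal B^t$ gives a dominating set consisting of the apex, one option per gadget, and the set $D_j$ in each register for $j$. Its weight is $\Theta+Q(z)$ for a constant $\Theta$.

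Comparing with these solutions shows that an optimal solution uses no vertex of weight $L_3$. It therefore contains the apex and, because of the guards, exactly one option per gadget. The checkers force each chosen $D_j$ into the solution, and optimality permits only $b/4$ vertices per register. So gadgets sharing a register agree on $D_j$. The other $3b/4$ vertices of the register must be dominated by chosen options. Counting as in Theorem 10 shows that the solution comes from some $z$.

Thus $\mathrm{opt}(w)\ge\Theta$. Lemma 2 and Theorem 9 give $r+1>|\mathcal B|^{(1-\varepsilon')t}$ for every exact formulation of size $r$. Large $t$ and small $\varepsilon'$ yield the claim. □

## 5 Conclusion

Within semidefinite formulations, and hence within linear formulations and pure dynamic programming, the conjecture of Guo and Niedermeier holds with the exact base 3. A single node at which three long branches meet already forces this base. Multicut in Trees needs at most the base 2, which supports their impression that weighted TWSC is the harder of the two problems.

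Our bounds concern the size of formulations. They do not restrict algorithms that inspect the weights before choosing a program, and the best base for the running time with arbitrary weights remains open. Our instances have up to $2^{\varepsilon k}$ subsets, and the gap $\delta$ is very small. It would be interesting to obtain the same bound with $k^{O(1)}$ subsets, and to determine how the optimal base depends on the permitted error.
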